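\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sm}{\mathbb S^m}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\OO}{\mathcal O^m}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Tr}{Tr}

\title{Self-Duality of the Orthogonally Invariant Norm Cone\\ of Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
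\maketitle

\begin{center}
\parbox{13.5cm}{\small
\textbf{Abstract.} We ask which norm cones become self-dual under a suitable inner product. The answer is governed by the directional derivative of the projection operator. In any finite-dimensional space, a self-dual norm cone with a directionally differentiable projection is linearly isomorphic to the second-order cone. For an orthogonally invariant norm of symmetric matrices, directional differentiability at the single point $(I,0)$ suffices, and self-duality in general is characterized by a conjugacy equation. Without differentiability the conclusion fails on a dense set: every orthogonally invariant norm is a limit of non-Euclidean ones whose cones are self-dual and whose gauge functions and dual gauge functions are $C^{1,1}$. We also prove that an orthogonally invariant norm cone is the cone of at most two non-isometric norms, and that two can occur. The results are applied to the Schatten $p$-norm cones.}
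\end{center}

\section{Introduction}

Let $\Sm$, $m\ge 2$, be the space of real symmetric $m\times m$ matrices with the inner product $\langle A,B\rangle=\Tr(AB)$, and let $\OO$ be the orthogonal group. A norm $N$ on $\Sm$ is orthogonally invariant if $N(P^TAP)=N(A)$ for all $A\in\Sm$ and $P\in\OO$. Such a norm enters a conic optimization problem through a constraint $g(x)\in\K$, where
\[
\K=\epi N=\{(A,s)\in\Sm\times\R: N(A)\le s\}.
\]
We call $\K$ \emph{self-dual} if there is an inner product $(\cdot|\cdot)$, not necessarily the standard one, for which
\[
\K=\{z':(z|z')\ge0\ \text{ for all } z\in\K\}.
\]
This is the case when $N$ is \emph{Euclidean}, that is, when $N^2$ is a quadratic form.

Zhang, Zhang and Zhang (2023) \cite{ZZZ} computed the directional derivative and the B-subdifferential of the projection $\Pi_\K$ for twice differentiable norms. Their formulas alternate between $N$ and the dual norm $N_*$, and simplify for the second-order cone, where the two agree.

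Self-duality has been decided for some particular norm cones. Barker and Foran (1976) \cite{BF} showed that a self-dual polyhedral cone in $\R^3$ has an odd number of extreme rays, which excludes polygonal norms. Gowda and Trott (2014) \cite{GT} found the automorphisms of the $l_1$ cone. Ito and Louren\c{c}o (2019) \cite{IL} found the automorphisms and isomorphisms of the $l_p$ cones of dimension at least three and proved that they are self-dual only for $p=2$; see also \cite{LLP}. Gouveia and Louren\c{c}o (2023) \cite{GL} characterized self-dual polyhedral cones by their slack matrices. For the standard inner product the question is elementary, because $N=N_*$ forces $N$ to be Euclidean; compare \cite{HN}.

Can a non-Euclidean orthogonally invariant norm have a self-dual cone? It can. With $t=\Tr A/\sqrt m$ and $r=\|A-(\Tr A/m)I\|_F$, an example is
\begin{equation}\label{eq:example}
N(A)=\sup_{k\in\mathbb Z}\frac{(4^k-1)\,t+2^{k+1}\,r}{4^k+1}.
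\end{equation}
Such norms are even dense (Theorem \ref{thm:dense}), so the nuclear norm cone, for instance, is a limit of self-dual norm cones. For every one of them, however, $\Pi_\K$ fails to be directionally differentiable at $(I,0)$ (Corollary \ref{cor:onepoint}). For an arbitrary finite-dimensional norm with a directionally differentiable projection, self-duality forces the norm to be Euclidean, and the cone determines the norm (Theorem \ref{thm:general}). This extends the non-self-duality theorem of \cite{IL} to all non-Euclidean norms that are semialgebraic, definable in an o-minimal structure, or twice differentiable.

Several of our tools have earlier sources. The reflections of Section \ref{sec:prelim} correspond to the projective centres studied by Kelly and Straus (1960) \cite{KS} and Kurusa (2018) \cite{Kur}, and the idea of composing two of them belongs to that subject. Rescaling a twice differentiable boundary by projective automorphisms is a familiar way to recognize ellipsoids; see \cite{SM}. Weis (2012) \cite{Weis} built self-dual planar bodies by joining half of a body to half of its dual. To keep the symmetries of a norm we need infinitely many pieces, which we arrange by Klein's combination argument \cite{Maskit}. Convex sets whose projection is not directionally differentiable go back to \cite{Kru,Sha}; see also \cite{ANV}.

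Section \ref{sec:prelim} sets up reflections, profiles and period groups. Section \ref{sec:selfdual} proves the rigidity results and the criterion for self-duality. Section \ref{sec:construct} contains the construction and the density theorem. Section \ref{sec:schatten} treats the Schatten $p$-norm cones, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

As in \cite{ZZZ}, a symmetric gauge function is a norm $\psi$ on $\R^m$ invariant under permutations of the coordinates. We call it \emph{absolute} if it is also invariant under changes of sign of individual coordinates. We write $\lambda(A)$ for the ordered vector of eigenvalues of $A$, and $\one=(1,\dots,1)^T$.

\begin{lemma}[\cite{Lewis,LS}; see also Section 2 of \cite{ZZZ}]\label{lem:spectral}
The orthogonally invariant norms on $\Sm$ are the functions $N=\psi\circ\lambda$ with $\psi$ a symmetric gauge function. The dual norm is $N_*=\psi_*\circ\lambda$. The norm $N$ is twice differentiable at $A$ if and only if $\psi$ is twice differentiable at $\lambda(A)$.
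\end{lemma}

\begin{lemma}[Theorem 24.9 and Corollary 31.5.2 of \cite{Rock}]\label{lem:monotone}
The subdifferential of a closed proper convex function on a Euclidean space is maximal monotone, and it determines the function up to an additive constant.
\end{lemma}

Until Subsection \ref{sub:invariant}, $N$ is an arbitrary norm on a Euclidean space $(E,|\cdot|)$ of dimension at least two. We put $\HH=E\times\R$, $\K=\epi N$, $e=(0,1)$ and $J(A,s)=(-A,s)$. The projection $\Pi_\K$ and the polar $\K^\circ$ always refer to the standard inner product of $\HH$. A linear map $T$ of $E$ acts on $\HH$ by $(A,s)\mapsto(TA,s)$. The group of linear bijections of $\HH$ that map $\K$ onto itself is denoted by $\Aut\K$.

\begin{definition}
A \emph{reflection} of $\K$ is an involution $R\in\Aut\K$ whose fixed space is a line. Its $(-1)$-eigenspace is denoted by $E_R$.
\end{definition}

\begin{lemma}\label{lem:NR}
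For each reflection $R$ there are a fixed vector $e_R\in\operatorname{int}\K$ and a norm $N_R$ on $E_R$ such that
\[
\K=\{A+se_R:A\in E_R,\ N_R(A)\le s\}.
\]
Reflections that are conjugate in $\Aut\K$ give isometric norms. Every norm whose cone is linearly isomorphic to $\K$ is isometric to some $N_R$.
\end{lemma}

\begin{proof}
Take $e_R=e+Re$. If $z=A+se_R\in\K$ with $A\in E_R$, then $2se_R=z+Rz\in\K$, so $s\ge0$. If $s=0$, then $\pm A\in\K$, so $A=0$. Hence $\{A\in E_R:A+e_R\in\K\}$ is a closed convex symmetric neighbourhood of $0$ with no direction of recession. Let $N_R$ be its gauge. A linear isomorphism of cones that intertwines two reflections respects their eigenspaces, so it restricts to a multiple of an isometry of the associated norms. This gives the second assertion. For the third, transport the map $J$ of the other norm cone to $\K$.
\end{proof}

Let $a,b\in E$ satisfy $\langle a,b\rangle=1$. Put $x_\pm=(\pm a,1)/\sqrt2$ and $W=b^\perp$, and identify $W$ with $W\times\{0\}$. Each $z=(A,s)$ can be written uniquely as
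\begin{equation}\label{eq:coords}
z=ux_++vx_-+\xi,\qquad u=\frac{s+\langle b,A\rangle}{\sqrt2},\quad v=\frac{s-\langle b,A\rangle}{\sqrt2},\quad \xi\in W.
\end{equation}
We denote this point by the triple $(u,v,\xi)$. Then $J(u,v,\xi)=(v,u,-\xi)$. For $c>0$ define
\[
B_c(u,v,\xi)=(cu,v/c,\xi).
\]
We have $JB_c=B_{1/c}J$, and therefore
\begin{equation}\label{eq:conj}
B_d\,(B_cJ)\,B_d^{-1}=B_{cd^2}J .
\end{equation}

Call a closed convex pointed cone $C$ with nonempty interior \emph{admissible} if $x_-\in C\subset\{u\ge0\}$. Its section by $u=1$ is the epigraph of a closed proper convex function $\phi$ on $W$, which we call the \emph{profile} of $C$:
\[
(1,v,\xi)\in C\iff v\ge\phi(\xi).
\]
The cone $C$ is the closed cone generated by this section, so it is determined by $\phi$. The profile of $B_cC$ is
\[
\phi_c(\xi)=c^{-2}\phi(c\xi).
\]

\begin{definition}
The pair $(a,b)$ is an \emph{axis} of $N$ if $N(a)=N_*(b)=\langle a,b\rangle=1$. In this case $\K$ is admissible and its profile satisfies $\phi\ge0=\phi(0)$. The \emph{period group} of the axis is
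\[
\PP=\{c>0:B_c\K=\K\}=\{c>0:\phi_c=\phi\}.
\]
\end{definition}

Being a closed subgroup of $\R_{++}$, the period group is trivial, infinite cyclic, or equal to $\R_{++}$.

\begin{lemma}\label{lem:continuous}
If $\PP=\R_{++}$, then $N(ta+\xi)^2=t^2+N(\xi)^2$ for all $t\in\R$ and $\xi\in W$.
\end{lemma}

\begin{proof}
Let $s>|t|$. The point $(ta+\xi,s)$ has $u,v>0$ and $2uv=s^2-t^2$. A suitable $B_c$ maps it to $(\sqrt{uv},\sqrt{uv},\xi)$, which is the pair $(\xi,\sqrt{s^2-t^2})$. Thus $N(ta+\xi)\le s$ if and only if $t^2+N(\xi)^2\le s^2$. Since $N(ta+\xi)\ge|t|$, the formula follows.
\end{proof}

\section{Self-Duality of Norm Cone $\K$}\label{sec:selfdual}

We show that a non-Euclidean self-dual norm cone has an infinite cyclic period group, and that such a group obstructs directional differentiability of $\Pi_\K$. We then locate the axis in the orthogonally invariant case.

\subsection{The Reflections of $\K$}

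\begin{lemma}\label{lem:two}
The following statements hold.
\begin{itemize}
\item[{\rm(i)}] A reflection of $\K$ is determined by its fixed line.
\item[{\rm(ii)}] If $R\ne J$ is a reflection, then $R=B_cJ$ for some axis of $N$ and some $c\in\PP\setminus\{1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Rz=2\ell(z)e_R-z$, where $\ell$ is linear and $\ell(e_R)=1$.

(i) By Lemma \ref{lem:NR} we may assume that one of the two reflections is $J$ and that the other has $e_R=e$. Then $(RJ)^k(A,s)=(A,s-2k\ell(A,0))$ for all $k\in\mathbb Z$. These maps preserve $\K$, so $\ell(A,0)=0$ for all $A$. Hence $R=J$.

(ii) By (i), we may scale $e_R$ to be $(\tau a,1)$ with $N(a)=1$ and $0<\tau<1$. The plane spanned by $e$ and $e_R$ is invariant under $R$ and $J$. It meets $\K$ in the cone generated by $x_\pm=(\pm a,1)/\sqrt2$. On this plane $R$ has determinant $-1$, so it exchanges the two extreme rays: $Rx_-=cx_+$ and $Rx_+=x_-/c$ for some $c>0$. Here $c\ne1$ because $Re\ne e$. Thus $RJx_+=cx_+$ and $RJx_-=x_-/c$.

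The subspace $W=E_R\cap E_J$ has codimension at most two in $\HH$, and $RJ$ is the identity on it. It is therefore a complement of the plane, and so a hyperplane of $E$ not containing $a$. Choose $b\perp W$ with $\langle a,b\rangle=1$. Then $RJ=B_c$.

For $z=(u,v,\xi)\in\K$, the points $c^{-k}B_c^kz$ lie in $\K$ and tend to $ux_+$ as $c^k\to\infty$. Hence $u\ge0$, and similarly $v\ge0$. By \eqref{eq:coords}, $|\langle b,A\rangle|\le N(A)$ for all $A$, so $N_*(b)=1$.
\end{proof}

\begin{proposition}\label{prop:cyclic}
Suppose that $N$ is not Euclidean and that $\K$ is self-dual under $(\cdot|\cdot)$. Then $N$ has an axis whose period group is infinite cyclic and for which $\R x_+$, $\R x_-$ and $W$ are mutually orthogonal under $(\cdot|\cdot)$.
\end{proposition}

\begin{proof}
Let $g^\sharp$ denote the adjoint of $g$ under $(\cdot|\cdot)$. By self-duality, $g\in\Aut\K$ implies $g^\sharp\in\Aut\K$.

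We first show that no reflection $R$ is self-adjoint. Otherwise $e_R$ is orthogonal to $E_R$. After scaling $e_R$ to unit length, self-duality says that $N_R$ is its own dual norm under $(\cdot|\cdot)$. Then $(A|A)\le N_R(A)^2$ on $E_R$, and passing to dual norms gives the reverse inequality. So $\K$ is a linear image of the second-order cone. The unit ball of $N$ is a bounded section of this cone and hence an ellipsoid, contrary to the hypothesis.

In particular the reflection $J^\sharp$ differs from $J$. By Lemma \ref{lem:two}, $J^\sharp=B_cJ$ for some axis and some $c\in\PP\setminus\{1\}$. The map $B_c=J^\sharp J$ is self-adjoint, so its eigenspaces $\R x_+$, $\R x_-$ and $W$ are mutually orthogonal. Consequently every $B_d$ is self-adjoint, and
\[
(B_{\sqrt c}J)^\sharp=B_cJB_{\sqrt c}=B_{\sqrt c}J .
\]
If $\sqrt c$ belonged to $\PP$, this map would be a self-adjoint reflection. Thus $\PP$ is neither trivial nor equal to $\R_{++}$.
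\end{proof}

\subsection{Directional Derivative of $\Pi_\K$ and the Period Group}

\begin{proposition}\label{prop:projection}
Let $(a,b)$ be an axis of $N$. If $\Pi_\K$ is directionally differentiable at $(a+b,0)$, or if $N$ is twice differentiable at $a$, then the period group is trivial or equal to $\R_{++}$.
\end{proposition}

\begin{proof}
Suppose that $\PP$ is not trivial, so that it contains arbitrarily small numbers.

Assume first the hypothesis on $\Pi_\K$. Let $\hat u,\hat v\in\HH$ represent the linear functionals $u$ and $v$. For $\zeta\in W$, let $\hat\zeta\in\HH$ represent $(u,v,\xi)\mapsto\langle\zeta,\xi\rangle$. By positive homogeneity, $\Pi_\K$ is directionally differentiable at $z_0=x_+-\hat v=(a+b,0)/\sqrt2$.

Fix $\tau>0$ and a pair $(\xi,\zeta)$ with $\zeta\in\partial\phi_\tau(\xi)$, and put $\kappa=\langle\zeta,\xi\rangle-\phi_\tau(\xi)$. For $t\in\tau\PP$ we have $\phi_t=\phi_\tau$. Hence $\phi(t\xi)=t^2\phi_\tau(\xi)$ and $t\zeta\in\partial\phi(t\xi)$, which gives
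\[
\phi(\eta)\ge t\langle\zeta,\eta\rangle-t^2\kappa\quad\text{for all }\eta\in W,\qquad\text{with equality at }\eta=t\xi .
\]
It follows that
\[
x_t=(1,t^2\phi_\tau(\xi),t\xi)\in\K,\qquad y_t=-\hat v+t\hat\zeta-t^2\kappa\hat u\in\K^\circ,\qquad\langle x_t,y_t\rangle=0 .
\]
So $\Pi_\K(x_t+y_t)=x_t$, and in the limit $\Pi_\K(z_0)=x_+$. Now $x_t+y_t=z_0+t(\xi+\hat\zeta)+O(t^2)$ and $\Pi_\K$ is Lipschitz. Letting $t\downarrow0$ in $\tau\PP$, we obtain
\begin{equation}\label{eq:dirder}
\Pi_\K'(z_0;\xi+\hat\zeta)=\xi\qquad\text{whenever }\tau>0\text{ and }\zeta\in\partial\phi_\tau(\xi).
\end{equation}
The map $\Pi'_\K(z_0;\cdot)$ inherits from $\Pi_\K$ the inequality $\langle Fh-Fh',(h-Fh)-(h'-Fh')\rangle\ge0$ that defines a firmly nonexpansive map $F$. Applying \eqref{eq:dirder} with the parameters $\tau$ and $1$ yields
\[
\langle\xi-\xi',\zeta-\zeta'\rangle\ge0\qquad\text{whenever }\zeta\in\partial\phi_\tau(\xi),\ \zeta'\in\partial\phi(\xi').
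\]
By Lemma \ref{lem:monotone}, $\partial\phi_\tau=\partial\phi$. Both functions vanish at $0$, so $\phi_\tau=\phi$. As $\tau$ was arbitrary, $\PP=\R_{++}$.

Now assume that $N$ is twice differentiable at $a$. Then $b=\nabla N(a)$, and $N(a+\eta)=1+Q(\eta)+o(|\eta|^2)$ on $W$ for a quadratic form $Q$. For $v<1$, the condition $(1,v,\xi)\in\K$ reads
\[
N\Big(a+\frac{\sqrt2\,\xi}{1-v}\Big)\le1+\frac{2v}{1-v}.
\]
Given $\varepsilon>0$, for all small $\xi\neq0$ this holds at $v=Q(\xi)+\varepsilon|\xi|^2$ and fails at $v=Q(\xi)-\varepsilon|\xi|^2$. Thus $\phi(\xi)=Q(\xi)+o(|\xi|^2)$. Letting $c\downarrow0$ in $\PP$ in the identity $\phi=\phi_c$ gives $\phi=Q$, and again $\PP=\R_{++}$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $N$ be any norm on a Euclidean space. Suppose that $\Pi_\K$ is directionally differentiable everywhere, or that $N$ is twice differentiable away from the origin. Then:
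\begin{itemize}
\item[{\rm(i)}] $\K$ is self-dual if and only if $N$ is Euclidean;
\item[{\rm(ii)}] every norm whose cone is linearly isomorphic to $\K$ is isometric to $N$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:projection}, no axis has an infinite cyclic period group, so (i) follows from Proposition \ref{prop:cyclic}. By Lemma \ref{lem:two}, a reflection $R\ne J$ equals $B_cJ$ for an axis with $\PP=\R_{++}$. By \eqref{eq:conj}, $R=B_{\sqrt c}JB_{\sqrt c}^{-1}$ is conjugate to $J$ in $\Aut\K$. Lemma \ref{lem:NR} gives (ii).
\end{proof}

\begin{remark}\label{rem:tame}
Theorem \ref{thm:general} applies to every norm definable in an o-minimal structure. Indeed, $\Pi_\K$ is then definable, and its difference quotients along a ray are bounded definable functions of one variable. They converge by the monotonicity theorem \cite{DM}. This covers all semialgebraic norms, as well as the $l_p$ and Schatten $p$-norms for every $p\in[1,\infty]$.
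\end{remark}

\subsection{The Orthogonally Invariant Case}\label{sub:invariant}

Let now $E=\Sm$ and $N=\psi\circ\lambda$. The average of $P^TAP$ over $SO(m)$ is $(\Tr A/m)I$, so $N(I)|\Tr A|/m\le N(A)$. Hence
\[
a=I/N(I),\qquad b=N(I)I/m
\]
is an axis. We call it the \emph{scalar axis}. Its space $W$ is the space $\mathbb S_0^m$ of traceless matrices. Recall that the only $\OO$-invariant subspaces of $\Sm$ are $\{0\}$, $\R I$, $\mathbb S^m_0$ and $\Sm$.

\begin{proposition}\label{prop:scalar}
If $N$ is not Euclidean, then $ge\in\R I\times\R$ for every $g\in\Aut\K$.
\end{proposition}

\begin{proof}
The group $\Aut\K$ is closed in $GL(\HH)$. Its Lie algebra splits as $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where the elements of $\mathfrak k$ commute with $J$ and those of $\mathfrak p$ anticommute with $J$. Each $X\in\mathfrak p$ has the form $X(A,s)=(sH,\langle H',A\rangle)$ with $H,H'\in\Sm$. The matrices $H$ that occur form an $\OO$-invariant subspace $V$.

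Let $f=N^2/2$, $A\ne0$ and $Y\in\partial f(A)$. Then $x=(A,N(A))\in\K$ and $y=(Y,-N(A))\in\K^\circ$ are orthogonal. The function $t\mapsto\langle\exp(tX)x,y\rangle$ has a maximum at $0$, so $\langle Xx,y\rangle=0$. That is,
\begin{equation}\label{eq:lyap}
\langle H,Y\rangle=\langle H',A\rangle\qquad\text{for all }Y\in\partial f(A),
\end{equation}
and this holds trivially for $A=0$. In particular $H=0$ forces $H'=0$, so $H'=MH$ for a linear map $M$ on $V$. Integrating \eqref{eq:lyap} along a segment gives
\[
f(tI+H)=t^2f(I)+t\langle MH,I\rangle+\tfrac12\langle MH,H\rangle\qquad(t\in\R,\ H\in V).
\]
If $V$ contained $\mathbb S_0^m$, then $f$ would be a quadratic form. Therefore $V\subset\R I$.

The subspace $Z=V\times\R=\mathfrak pe+\R e$ has dimension at most two. It is invariant under $\mathfrak g$: we have $\mathfrak p\HH\subset Z$ and $\mathfrak ke\subset\R e$, and for $X'\in\mathfrak k$, $X\in\mathfrak p$,
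\[
X'Xe=(X'X-XX')e+XX'e\in\mathfrak pe .
\]
Since $g^{-1}\mathfrak gg=\mathfrak g$, the subspace $gZ$ is also invariant under $\mathfrak g$, and hence under the connected group $SO(m)$.

Write $ge=(A,s)\in gZ$, where $s>0$. By averaging, $gZ$ contains the nonzero vector $((\Tr A/m)I,s)$, and so it contains $(A_0,0)$, where $A_0$ is the traceless part of $A$. If $A_0\ne0$, its $SO(m)$-orbit is connected, lies on a sphere and has mean zero, so it spans at least two dimensions. Then $\dim gZ\ge3$, which is impossible.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $N$ be a non-Euclidean orthogonally invariant norm on $\Sm$. Let $B_c$, $\phi$ and $\PP$ refer to the scalar axis. Then:
\begin{itemize}
\item[{\rm(i)}] The reflections of $\K$ are exactly the maps $B_cJ$ with $c\in\PP$.
\item[{\rm(ii)}] Every automorphism of $\K$ has the form $rB_cT$ with $r>0$, $c^2\in\PP$ and $T\in GL(\Sm)$. If $c\in\PP$, then $T$ is an isometry of $N$.
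\item[{\rm(iii)}] Up to isometry, at most two norms have a cone linearly isomorphic to $\K$. There is only one unless $\PP$ is infinite cyclic.
\item[{\rm(iv)}] $\K$ is self-dual if and only if there are $\alpha,\beta>0$ such that the convex conjugate of $\phi$ satisfies
\begin{equation}\label{eq:criterion}
\phi^*(\zeta)=\alpha\,\phi(\beta\zeta)\qquad\text{for all }\zeta\in\mathbb S^m_0 .
\end{equation}
In that case $\PP$ is infinite cyclic, and every inner product that makes $\K$ self-dual is $\OO$-invariant.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:conj}, the listed maps are reflections. Conversely, let $R\neq J$ be a reflection. By Lemma \ref{lem:two}, $R=B'_cJ$, where $c\ne1$ and $B'_c\in\Aut\K$ belongs to some axis $(a',b')$. The matrix component of $B'_ce$ is $(c-c^{-1})a'/2$, so $a'=\pm I/N(I)$ by Proposition \ref{prop:scalar}. The fixed line of $R$ is then fixed pointwise by $\OO$. By Lemma \ref{lem:two}(i), $R$ commutes with $\OO$. The fixed space of $B'_c=RJ$ is thus an invariant hyperplane of $\Sm$, and must be $\mathbb S^m_0$. Hence $(a',b')$ is the scalar axis up to sign, and $B'_c$ is $B_c$ or $B_{1/c}$.

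(ii) Let $g\in\Aut\K$. By (i), $gJg^{-1}=B_{c^2}J=B_cJB_c^{-1}$ with $c^2\in\PP$. So $B_c^{-1}g$ commutes with $J$ and has the form $rT$. We have $r>0$ because $ge\in\K$. If $c\in\PP$, then $T\in\Aut\K$, which means that $T$ is an isometry.

(iii) By (i) and \eqref{eq:conj}, the number of conjugacy classes of reflections is at most the index of $\{d^2:d\in\PP\}$ in $\PP$. This index is two if $\PP$ is infinite cyclic and one otherwise. Now apply Lemma \ref{lem:NR}.

(iv) Let $\K$ be self-dual under $(\cdot|\cdot)$. By the proof of (i), the axis given by Proposition \ref{prop:cyclic} is the scalar axis up to sign. So $\PP$ is infinite cyclic, and $\R x_+$, $\R x_-$, $\mathbb S^m_0$ are mutually orthogonal. Let $g$ be the action of an element of $\OO$. It fixes $x_\pm$ and preserves $\mathbb S^m_0$, and hence so does $g^\sharp$. Therefore $g^\sharp g\in\Aut\K$ comes from an isometry of $N$. It is diagonalizable with positive eigenvalues, so it is the identity. Thus $(\cdot|\cdot)$ is $\OO$-invariant. Since $\mathbb S^m_0$ is irreducible, after scaling we have
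\begin{equation}\label{eq:inner}
(z|z')=\mu uu'+\nu vv'+\langle\xi,\xi'\rangle,\qquad\mu,\nu>0 .
\end{equation}

It remains to decide when $\K$ equals its dual $\K'$ under \eqref{eq:inner}. Both cones have nonempty interior and lie in $\{v\ge0\}$, so they are determined by their sections by $v=1$. Applying $J$ shows that $(u',1,\xi')\in\K$ if and only if $u'\ge\phi(-\xi')$. On the other hand, $(u',1,\xi')\in\K'$ if and only if $\mu u'+\nu\phi(\xi)+\langle\xi,\xi'\rangle\ge0$ for all $\xi$, that is, $\mu u'\ge\nu\phi^*(-\xi'/\nu)$. Hence $\K=\K'$ is equivalent to \eqref{eq:criterion} with $\alpha=\mu/\nu$ and $\beta=\nu$.
\end{proof}

\begin{corollary}\label{cor:onepoint}
Let $N=\psi\circ\lambda$ be non-Euclidean. Suppose that $\Pi_\K$ is directionally differentiable at $(I,0)$, or that $\psi$ is twice differentiable at $\one$. Then $\K$ is not self-dual, and it determines $N$ up to isometry. If in addition $\psi$ is absolute, then
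\[
\Aut\K=\{rT: r>0,\ T\text{ a linear isometry of }N\}.
\]
\end{corollary}

\begin{proof}
For the scalar axis, $a$ and $a+b$ are positive multiples of $I$. By Lemma \ref{lem:spectral} and Proposition \ref{prop:projection}, $\PP$ is trivial or equal to $\R_{++}$. The first two assertions follow from Theorem \ref{thm:structure}.

Let $\psi$ be absolute, and scale it so that $\psi(\one)=\sqrt m$. If $\PP=\R_{++}$, Lemma \ref{lem:continuous} shows that $\psi(w)^2-|w|^2$ is invariant under translations along $\one$. It is then invariant under translations along every vector of signs. These vectors span $\R^m$, so $\psi=|\cdot|$, which was excluded. Hence $\PP$ is trivial, and Theorem \ref{thm:structure}(ii) applies.
\end{proof}

\begin{example}
The function \eqref{eq:example} is an orthogonally invariant norm with $N(I)=\sqrt m$. Substituting $t=(1-v)/\sqrt2$ and $s=(1+v)/\sqrt2$ in $N(A)\le s$ gives the profile
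\[
\phi(\xi)=\sup_{y\in\Lambda}\big(y\|\xi\|_F-y^2/2\big),\qquad\Lambda=\{2^k\sqrt2:k\in\mathbb Z\}.
\]
It has corners, so $N$ is not Euclidean. The value $\phi^*(\zeta)$ is the piecewise linear interpolant of $y^2/2$ at the nodes $\Lambda$, evaluated at $\|\zeta\|_F$. Using the chords between $y$ and $2y$, we get
\[
\phi^*(\zeta)=\sup_{y\in\Lambda}\big(\tfrac32y\|\zeta\|_F-y^2\big)=2\,\phi(3\zeta/4).
\]
By Theorem \ref{thm:structure}(iv), the cone of \eqref{eq:example} is self-dual.
\end{example}

\begin{remark}
Such examples depend on the invariant line $\R I$. For a non-Euclidean norm on $\R^{k\times n}$, $n\ge2$, that is invariant under $A\mapsto PAQ$ for orthogonal $P$ and $Q$, the space $V$ in the proof of Proposition \ref{prop:scalar} is zero by irreducibility. Then each $ge$ is fixed by $SO(k)\times SO(n)$, so $ge\in\R e$. All period groups are therefore trivial, and the cone is never self-dual.
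\end{remark}

\section{Constructing Self-Dual Norm Cones}\label{sec:construct}

We work first in $\R^m$, with unit sphere $S$. Let $\Sigma\subset\OO$ be a finite group containing $-I$. Let $a\in S$ be such that the only vectors fixed by its stabilizer $\Sigma_a$ are the multiples of $a$. The coordinates \eqref{eq:coords} and the maps $B_c$ refer to the pair $(a,a)$.

The plan is to make a given norm round near the orbit $\Sigma a$, and then to insert smaller and smaller projective copies of two cones, alternately, in the round parts.

\subsection{Capped Norms}

\begin{definition}
A $\Sigma$-invariant norm $\psi$ is \emph{capped} if $\psi^2$ is $C^\infty$ with positive definite Hessian on $\R^m\setminus\{0\}$, and $\psi=|\cdot|$ in a neighbourhood of $a$.
\end{definition}

The gradients of $\psi^2/2$ and $\psi_*^2/2$ are inverse to each other. Hence the dual of a capped norm is capped, and $\psi_*=|\cdot|$ on every open set on which $\psi=|\cdot|$.

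\begin{lemma}\label{lem:capped}
Every $\Sigma$-invariant norm $\psi$ with $\psi(a)=1$ is a uniform limit on $S$ of capped norms.
\end{lemma}

\begin{proof}
Approximate $\psi^2$ by $f(w)=(\sum_j\langle y_j,w\rangle^{2n})^{1/n}+\varepsilon|w|^2$, where $\{y_j\}$ is a finite, $\Sigma$-invariant and sufficiently dense subset of $\{\psi_*=1\}$, $n$ is large and $\varepsilon>0$ is small. Rescale $f$ so that $f(a)=1$. Away from the origin $f$ is smooth with positive definite Hessian. The vector $\nabla f(a)$ is fixed by $\Sigma_a$, so it equals $2a$ by Euler's identity.

Put $g=|\cdot|^2-f$ and $r(w)=\operatorname{dist}(w/|w|,\Sigma a)$. On $S$ we have $g=O(r^2)$ and $\nabla g=O(r)$. Choose a smooth $\theta:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\chi_k=\theta(-k^{-1}\log r)$, with $\chi_k=1$ where $r=0$. For large $k$ this function is smooth away from the origin. On $S$ it satisfies $\nabla\chi_k=O(1/(kr))$ and $\nabla^2\chi_k=O(1/(kr^2))$. So $f_k=f+\chi_kg$ satisfies
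\[
\nabla^2f_k=(1-\chi_k)\nabla^2f+2\chi_kI+O(1/k)\qquad\text{on }S .
\]
The function $f_k$ is positive away from $0$, $\Sigma$-invariant, homogeneous of degree two, and equal to $|\cdot|^2$ near $a$. Thus $\sqrt{f_k}$ is a capped norm for large $k$. Finally, $f_k\to f$ uniformly on $S$.
\end{proof}

\subsection{Gluing Two Norm Cones}

Let $L=\epi|\cdot|$ be the second-order cone of $\R^m\times\R$. Its profile is $q(\xi)=|\xi|^2/2$. For $z=(w,s)$ and $z'=(w',s')$, and for a cone $C$, put
\[
[z,z']=ss'-\langle w,w'\rangle=uv'+vu'-\langle\xi,\xi'\rangle,\qquad C^\dagger=\{z':[z,z']\ge0\text{ for all }z\in C\}.
\]
Let $G$ be the group of linear maps that preserve $[\cdot,\cdot]$ and $L$. It contains $\OO$ and the maps $B_c$. Directly from the definitions,
\[
(\epi\psi)^\dagger=\epi\psi_*,\qquad(gC)^\dagger=gC^\dagger\quad(g\in G),
\]
and if $C$ is admissible with profile $\phi$, then $C^\dagger$ is admissible with profile $\phi^*$.

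We identify $\omega\in S$ with the ray through $(\omega,1)\in\operatorname{bdry}L$, so that $G$ acts on $S$. We identify $\xi\in W$ with the ray through $(1,q(\xi),\xi)$, so that $W=S\setminus\{-a\}$.

Fix capped norms $\psi_0,\psi_1$ and an open set $\Omega\supset\Sigma a$ of $S$ on which both equal $1$. For $c>1$ consider the closed cap
\[
U=\Big\{\omega\in S:\langle a,\omega\rangle\ge\frac{c-1}{c+1}\Big\},
\]
which consists of the rays of $\operatorname{bdry}L$ with $u\ge cv$. Take $c$ so large that $\Sigma U\subset\Omega$ and $\tau U\cap U=\emptyset$ for all $\tau\in\Sigma\setminus\Sigma_a$. Then $D=S\setminus\Sigma U$ is open, nonempty and $\Sigma$-invariant. Let $\Gamma\subset G$ be generated by $\Sigma$ and the involution $\sigma=B_cJ$. Note that $J\in\Sigma$.

\begin{lemma}\label{lem:pingpong}
There is a homomorphism $\pi:\Gamma\to\mathbb Z/2\mathbb Z$ with $\pi(\sigma)=1$ and $\pi(\Sigma)=0$. The sets $\gamma D$, indexed by the cosets $\gamma\Sigma$, are pairwise disjoint, and none of them contains $-a$.
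\end{lemma}

\begin{proof}
The map $\sigma(u,v,\xi)=(cv,u/c,-\xi)$ sends $S\setminus U$ into $U$ and commutes with $\Sigma_a$. Each element of $\Gamma$ is a word $\tau_0\sigma\tau_1\cdots\sigma\tau_k$ with $\tau_j\in\Sigma$. If $\tau_j\in\Sigma_a$ for some $0<j<k$, the relation $\sigma\tau_j\sigma=\tau_j$ lowers $k$ by two. So we may reduce the word, without changing the parity of $k$, until no such letter remains.

A reduced word with $k\ge1$ maps $D$ into $\tau_0U$. Indeed, $\sigma\tau_kD\subset U$, and $\sigma\tau_jU\subset\sigma(S\setminus U)\subset U$ for $0<j<k$. Hence no word with $k$ odd is the identity, so the parity of $k$ defines $\pi$. Also $\gamma D\cap D\ne\emptyset$ implies $\gamma\in\Sigma$, which gives the disjointness.

The element $B_c=\sigma J\in\Gamma$ fixes $-a$. If $-a\in\gamma D$, then $B_c\gamma D$ meets $\gamma D$, so $\gamma^{-1}B_c\gamma\in\Sigma$. This is impossible because $B_c$ has infinite order.
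\end{proof}

For $\gamma\in\Gamma$ define the cone
\[
C_\gamma=\gamma\,\epi\psi_{\pi(\gamma)} ,
\]
which depends only on the coset $\gamma\Sigma$.

\begin{lemma}\label{lem:pieces}
Each $C_\gamma$ is admissible. Its profile $\Phi_\gamma$ is finite and smooth, and equals $q$ outside a compact subset of $\gamma D$. There is $\kappa\ge1$, independent of $\gamma$, with $\kappa^{-1}I\preceq\nabla^2\Phi_\gamma\preceq\kappa I$ on $W$.
\end{lemma}

\begin{proof}
Consider the compact set of $O\in\OO$ with $O^{-1}(-a)\in\Sigma U$, and the norms $\psi=\psi_i\circ O^{-1}$, $i=0,1$. They all equal $|\cdot|$ on one fixed neighbourhood of $\pm a$. So $(a,a)$ is an axis of each $\psi$, and the profile $\phi$ of $\epi\psi$ equals $q$ outside one fixed ball of $W$. By convexity, $\phi$ is finite everywhere.

Let $F(w,s)=\psi(w)-s$ and $z=(1,\phi(\xi),\xi)$. Then $F(z)=0>F(z+x_-)$, so $\partial_vF(z)<0$ by convexity. By the implicit function theorem, $\phi$ is smooth and its Hessian is continuous in $(O,\xi)$. For $\eta\in W$ and the tangent vector $d=(0,\langle\nabla\phi(\xi),\eta\rangle,\eta)$,
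\[
\nabla^2\phi(\xi)[\eta,\eta]=-\nabla^2F(z)[d,d]/\partial_vF(z).
\]
The kernel of $\nabla^2\psi(w)$ is $\R w$. Since $d$ is tangent, the right side can vanish only if $d\in\R z$. Comparing $u$-coordinates then gives $d=0$ and $\eta=0$. By compactness, one constant $\kappa\geq1$ gives $\kappa^{-1}I\preceq\nabla^2\phi\preceq\kappa I$ for all these profiles.

Now let $\gamma\in\Gamma$. By Lemma \ref{lem:pingpong}, $\gamma^{-1}(-a)\in\Sigma U$. Choose $O$ with $O^{-1}(-a)=\gamma^{-1}(-a)$, and put $h=\gamma O^{-1}\in G$. Then $C_\gamma=h\epi\psi$ for one of the above norms, and $hx_-=rx_-$ for some $r>0$. Since $u=[z,x_-]$, the map $rh$ preserves $u$, so $C_\gamma$ is admissible. On the hyperplane $u=1$,
\[
[z,z]=2(v-q(\xi)),\qquad[z-z',z-z']=-|\xi-\xi'|^2 ,
\]
and $rh$ multiplies both quantities by $r^2$. So $rh$ acts on $\xi$ by a similarity $T$ of ratio $r$, and
\[
\Phi_\gamma-q=r^2(\phi-q)\circ T^{-1}.
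\]
The Hessians of $\Phi_\gamma$ and $\phi$ at corresponding points therefore have the same eigenvalues.

Finally, the rays in $\gamma\Omega$ lie in $\operatorname{bdry}C_\gamma$. Hence $\Phi_\gamma=q$ outside the compact set $\gamma(S\setminus\Omega)\subset\gamma D$.
\end{proof}

\begin{proposition}\label{prop:glue}
Let $\psi_0,\psi_1$ be capped. For all large $c$ there is a $\Sigma$-invariant norm $\psi_0\#\psi_1$, depending on $c$ and equal to $1$ at $a$, with the following properties:
\begin{itemize}
\item[{\rm(i)}] $B_c\epi(\psi_0\#\psi_1)=\epi(\psi_1\#\psi_0)$;
\item[{\rm(ii)}] $(\psi_0\#\psi_1)_*=(\psi_0)_*\#(\psi_1)_*$;
\item[{\rm(iii)}] $\psi_0\#\psi_1=\psi_0$ on $D$, and $\psi_0\#\psi_1\to\psi_0$ uniformly on $S$ as $c\to\infty$;
\item[{\rm(iv)}] $\psi_0\#\psi_1$ is locally $C^{1,1}$ away from the origin.
\end{itemize}
\end{proposition}

\begin{proof}
Define $\Phi=q+\sum_{\gamma\Sigma}(\Phi_\gamma-q)$. The summands have pairwise disjoint compact supports. So $\Phi=\Phi_\gamma$ on $\gamma D$ and $\Phi=q$ off these sets, and every finite partial sum has Hessian between $\kappa^{-1}I$ and $\kappa I$. Passing to the pointwise limit, we see that $\Phi-q/\kappa$ and $\kappa q-\Phi$ are convex. Thus $\Phi$ is strongly convex with a Lipschitz gradient.

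Let $C$ be the admissible cone with profile $\Phi$. All profiles involved grow superlinearly, so $C$, $L$ and the cones $C_\gamma$ meet $\{u=0\}$ exactly in $\R_+x_-$. At each $\xi$, at most one of the numbers $\Phi_\gamma(\xi)$ differs from $q(\xi)$. It follows that
\begin{equation}\label{eq:setformula}
C=\Big(L\cap\bigcap_\gamma C_\gamma\Big)\cup\bigcup_\gamma(C_\gamma\setminus L).
\end{equation}

(i) An element $g\in\Gamma$ with $\pi(g)=0$ permutes the cones $C_\gamma$, so it preserves $C$ by \eqref{eq:setformula}. In particular $C$ is invariant under $\Sigma$, which contains $J$, and $x_\pm\in C$. As in Lemma \ref{lem:NR}, $C$ is the epigraph of a $\Sigma$-invariant norm, which we denote by $\psi_0\#\psi_1$. Its value at $a$ is $1$ because $x_-\in\operatorname{bdry}C$. An element with $\pi(g)=1$, such as $B_c$, maps the family $\{C_\gamma\}$ onto the family obtained by exchanging $\psi_0$ and $\psi_1$. So \eqref{eq:setformula} gives (i).

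(ii) The family built from the dual norms is $\{C_\gamma^\dagger\}$, with profiles $\Phi_\gamma^*$. We must show that $\Phi^*=\Phi_\gamma^*$ on $\gamma D$ and that $\Phi^*=q$ off these sets.

The map $\nabla\Phi_\gamma$ is a bijection of $W$ that is the identity outside $\gamma D$, so it maps $\gamma D$ onto itself. If $\eta\in\gamma D$, then $\eta=\nabla\Phi_\gamma(\xi)=\nabla\Phi(\xi)$ for some $\xi\in\gamma D$. Hence $\Phi^*(\eta)=\langle\eta,\xi\rangle-\Phi_\gamma(\xi)=\Phi^*_\gamma(\eta)$.

If $\eta$ lies in no $\gamma D$, then the affine function $\langle\eta,\cdot\rangle-q(\eta)$ supports $q$ and every $\Phi_\gamma$ at $\eta$. It therefore supports $\Phi$ at $\eta$, and $\Phi^*(\eta)=q(\eta)$.

(iii) Let $w\in D$. The boundary point $(w,\psi_0(w))$ of $C_{\rm id}$ is a positive multiple of $(1,\Phi_{\rm id}(\xi),\xi)$ for some $\xi$. If $\xi\notin D$, then $\Phi_{\rm id}(\xi)=q(\xi)$, so this ray belongs to $\Sigma U$, contrary to $w\in D$. Thus $\xi\in D$, where $\Phi=\Phi_{\rm id}$, and the point lies in $\operatorname{bdry}C$. So the two norms agree at $w$.

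Every point of $S$ is within some distance $\delta$ of $D$, where $\delta\to0$ as $c\to\infty$. If $M$ and $M'$ are the maxima of $\psi_0$ and $\psi_0\#\psi_1$ on $S$, then $M'\le M+\delta M'$, and the two norms differ by at most $\delta(M+M')$ on $S$. This proves the convergence.

(iv) In $\{u>0\}$ the boundary of $C$ is the locally $C^{1,1}$ hypersurface $v=u\Phi(\xi/u)$. Applying $J$ gives the same regularity in $\{v>0\}$, and these two sets cover $C\setminus\{0\}$. The interior direction $e$ is transversal to the boundary, so the implicit function theorem gives (iv).
\end{proof}

\subsection{Density of Self-Dual Norm Cones}

\begin{theorem}\label{thm:dense}
Let $N_0,N_1$ be orthogonally invariant norms on $\Sm$ and let $\varepsilon>0$.
\begin{itemize}
\item[{\rm(i)}] There is a non-Euclidean orthogonally invariant norm $\widetilde N$ with $|\widetilde N-N_0|\le\varepsilon N_0$ whose cone is self-dual.
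\item[{\rm(ii)}] There are orthogonally invariant norms $\widetilde N_0,\widetilde N_1$ with $|\widetilde N_i-N_i|\le\varepsilon N_i$ whose cones are linearly isomorphic.
\end{itemize}
The gauge functions of the new norms and of their duals can be taken locally $C^{1,1}$ away from the origin. They can also be taken absolute if the given gauge functions are absolute.
\end{theorem}

\begin{proof}
Scaling a norm changes its cone by a linear isomorphism, so we may assume $N_i(I)=\sqrt m$. Take $a=\one/\sqrt m$. Let $\Sigma$ be generated by $-I$ and the permutations, or let it be the group of all signed permutations in the absolute case.

For a norm with $N(I)=\sqrt m$, the scalar axis is $(I/\sqrt m,I/\sqrt m)$. The matrix map $B_c$ is then self-adjoint and positive definite for the standard inner product. It has the form $(A,s)\mapsto(A+\rho I,s')$, where $\rho$ and $s'$ are linear functions of $(\Tr A,s)$. The vector map $B_c$ is $(w,s)\mapsto(w+\rho\one,s')$, with the same functions of $(\sum_jw_j,s)$. Since $\lambda(A+\rho I)=\lambda(A)+\rho\one$, symmetric gauge functions $\psi,\psi'$ satisfy
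\begin{equation}\label{eq:lift}
B_c\epi\psi=\epi\psi'\quad\Longrightarrow\quad B_c\epi(\psi\circ\lambda)=\epi(\psi'\circ\lambda).
\end{equation}

For (ii), use Lemma \ref{lem:capped} to choose capped norms $\psi_0,\psi_1$ close to the given gauge functions. For large $c$ put $\widetilde N_0=(\psi_0\#\psi_1)\circ\lambda$ and $\widetilde N_1=(\psi_1\#\psi_0)\circ\lambda$. The assertions follow from Proposition \ref{prop:glue} and \eqref{eq:lift}.

For (i), note that Euclidean norms form a closed set of norms, while $\Sigma$-invariant polyhedral norms are dense among $\Sigma$-invariant norms. So $\psi_0$ may be chosen non-Euclidean. For large $c$, the norm $\widetilde\psi=\psi_0\#(\psi_0)_*$ is close to $\psi_0$ and is non-Euclidean as well. By Proposition \ref{prop:glue}(i) and (ii),
\begin{equation}\label{eq:selfdual}
\epi\widetilde\psi_*=B_c\epi\widetilde\psi .
\end{equation}
Put $\widetilde N=\widetilde\psi\circ\lambda$. By \eqref{eq:lift} and Lemma \ref{lem:spectral}, $\epi\widetilde N_*=B_c\epi\widetilde N$. The dual of $\epi\widetilde N$ under the inner product $(z|z')=\langle z,B_cz'\rangle$ is therefore $B_c^{-1}\epi\widetilde N_*=\epi\widetilde N$.
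\end{proof}

If $N_0$ and $N_1$ are not isometric and $\varepsilon$ is small, then $\widetilde N_0$ and $\widetilde N_1$ are not isometric either. So the bound of two in Theorem \ref{thm:structure}(iii) is attained.

Unlike the properties in Lemma \ref{lem:spectral}, self-duality passes between vectors and matrices in only one direction.

\begin{corollary}
If $\epi(\psi\circ\lambda)$ is self-dual, then so is $\epi\psi$. For every $m\ge2$, the converse fails for some absolute symmetric gauge function $\psi$.
\end{corollary}

\begin{proof}
For the first assertion we may assume that $\psi\circ\lambda$ is not Euclidean, so that the inner product is \eqref{eq:inner}. Deleting the off-diagonal entries is then an orthogonal projection. It maps $\K$ into itself, being an average of conjugations by diagonal sign matrices. Hence the diagonal section of $\K$, which is $\epi\psi$, is self-dual.

For the second assertion, let $\Sigma$ be the group of signed permutations and take $a=(1,0,\dots,0)^T$. Choose a non-Euclidean capped norm $\psi_0$, and put $\widetilde\psi=\psi_0\#(\psi_0)_*$ with $c$ large. By \eqref{eq:selfdual}, $\epi\widetilde\psi$ is self-dual. But $\one/\sqrt m\in D$, so $\widetilde\psi$ is smooth near $\one$. By Corollary \ref{cor:onepoint}, $\epi(\widetilde\psi\circ\lambda)$ is not self-dual.
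\end{proof}

\begin{remark}
By Corollary \ref{cor:onepoint}, the projection onto each cone in Theorem \ref{thm:dense}(i) fails to be directionally differentiable at $(I,0)$. Thus the directional derivative in Theorem 3.1(iii) of \cite{ZZZ} need not exist if twice differentiability is replaced by $C^{1,1}$ regularity of both $\psi$ and $\psi_*$.

Equation \eqref{eq:criterion} belongs to the class studied by Iusem, Reem and Reich \cite{IRR}. By their Theorem 3.1, its quadratic solution is the only solution when $\alpha=1$. When $\alpha\ne1$, it is the only twice differentiable solution whose second derivative is continuous at $0$. By \eqref{eq:selfdual}, the profile of $\epi\widetilde\psi$ is a non-quadratic, strongly convex $C^{1,1}$ solution with $\alpha=c^{-2}$ and $\beta=c$. So their hypothesis cannot be weakened to $C^{1,1}$ either.
\end{remark}

\section{Self-Duality and Isomorphisms of Schatten $p$-norm Cones}\label{sec:schatten}

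For $p\in[1,\infty]$, let $\|A\|_p=\|\lambda(A)\|_p$, let $\K_p\subset\Sm\times\R$ be the epigraph of this norm, and let $p_*$ be the conjugate exponent.

\begin{theorem}
Let $m\ge2$ and $p,p'\in[1,\infty]$. Then:
\begin{itemize}
\item[{\rm(i)}] $\K_p$ is self-dual if and only if $p=2$;
\item[{\rm(ii)}] for $p\ne2$, the automorphisms of $\K_p$ are the maps $(A,s)\mapsto r(TA,s)$, where $r>0$ and $T$ is a linear isometry of $\|\cdot\|_p$; in particular, $\K_p$ is not homogeneous;
\item[{\rm(iii)}] $\K_p$ and $\K_{p'}$ are linearly isomorphic if and only if $p=p'$.
\end{itemize}
\end{theorem}

\begin{proof}
The projection onto $\K_p$ is directionally differentiable by Remark \ref{rem:tame}, so Corollary \ref{cor:onepoint} gives (i) and (ii).

If $\K_p$ and $\K_{p'}$ are isomorphic, the two norms are isometric by Theorem \ref{thm:general}. The Banach--Mazur distance from $(\Sm,\|\cdot\|_p)$ to Euclidean space is $m^{|1/2-1/p|}$. Indeed, comparison with the Frobenius norm gives this as an upper bound, and the diagonal subspace $l_p^m$ has exactly this distance to $l_2^m$ \cite{TJ}. Hence $p'\in\{p,p_*\}$.

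For $1<p<2$, Lemma \ref{lem:spectral} shows that $\|\cdot\|_{p_*}$ is twice differentiable away from the origin, whereas $\|\cdot\|_p$ is not twice differentiable at matrices of rank one. So these norms are not isometric. Finally, the extreme points of the nuclear norm ball are the matrices $\pm xx^T$ with $|x|=1$, and none of them is isolated. The extreme points of the spectral norm ball are the symmetric orthogonal matrices, among which $I$ is isolated. So these two norms are not isometric either.
\end{proof}

The Ky Fan $k$-norms are semialgebraic, non-Euclidean and have absolute gauge functions. Hence their cones are not self-dual, and their automorphisms are as in (ii). Each of these norms, and each Schatten norm, is nevertheless a limit of norms with self-dual cones by Theorem \ref{thm:dense}.

\section{Conclusion}\label{sec:conclusion}

Up to linear isomorphism, the second-order cones are the only self-dual norm cones with a directionally differentiable projection. For a non-Euclidean orthogonally invariant norm of symmetric matrices, self-duality is equivalent to the conjugacy equation \eqref{eq:criterion}. It holds for a dense set of norms, and it always destroys the directional derivative of the projection at $(I,0)$. We have not treated the weaker property that $\K$ is linearly isomorphic to its dual through a map that need not be positive definite. For the norms in Theorem \ref{thm:general}, this property is equivalent to $N$ being isometric to $N_*$, and it would be interesting to classify the orthogonally invariant norms of that kind.

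\end{document}
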